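# Faster and Smaller Differentially Private Top-$k$ Selection: The Exact Joint Exponential Mechanism in One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

The joint exponential mechanism of Gillenwater et al. (ICML '22) privately selects a ranked list of $k$ high-scoring items out of $d$. Wu and Zhang (NeurIPS '24) sample a truncated version of it in $O(d+k^2\ln d/\varepsilon)$ time and space.

We sample the mechanism itself, exactly and in one pass over the scores, in expected time $O(d+k^{4/3-\gamma})$ and expected space $O(k\ln d)$. Here $\gamma>0$ is an absolute constant, and neither bound depends on $\varepsilon$. We also show that one-pass sampling needs $\Omega(k\ln^2(d/k))$ bits, so the memory used during the pass is optimal for $4\le k\le d^{1-\Omega(1)}$.

## 1 Introduction

Many data releases are ranked lists, such as the most frequent queries or the best-selling products. In the setting considered here, each of $n$ people votes for any subset of $d$ items, and the task is to list the $k$ most popular items in order. Differential privacy (Dwork et al., 2006) requires the distribution of this list to change little when one person joins or leaves.

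The Joint mechanism of Gillenwater et al. (2022) draws the entire list from one exponential mechanism. It is very accurate in their experiments, but their sampler takes $\tilde O(dk)$ time and space. Wu and Zhang (2024) truncate its loss function and reduce both costs to $O(d+k^2\ln d/\varepsilon)$. For constant $\varepsilon$ this is linear in $d$ until $k$ reaches about $\sqrt d$. Their working memory is at least as large as the input for every $k$.

> **Research Question:** How much time and memory does an exact sample from Joint require?

**Our Contributions.** We improve both resources with one algorithm, and remove the truncation.

- We sample Joint exactly, in one pass, with expected time $O(d+k^{4/3-\gamma})$ and expected space $O(k\ln d)$ (Theorem 4.1). The time is $O(d)$ for every $\varepsilon$ and every $k\le d^{3/4+\gamma/2}$.
- We prove that a one-pass sampler needs $\Omega(k\ln^2(d/k))$ bits, even if constant total variation error is allowed (Theorem 5.1).

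| | Distribution | Time | Space |
|---|---|---|---|
| Gillenwater et al. (2022) | Joint | $O(dk\ln k+d\ln d)$ | $O(dk)$ |
| Wu and Zhang (2024) | truncated Joint | $O(d+k^2\ln d/\varepsilon)$ | $O(d+k^2\ln d/\varepsilon)$ |
| Theorem 4.1 (in expectation) | Joint | $O(d+k^{4/3-\gamma})$ | $O(k\ln d)$ |

The results are theoretical. The constant $\gamma$ comes from fast matrix multiplication and is extremely small. Whether time $O(d)$ is possible for all $k$ remains open.

**Organization.** Section 2 fixes the problem and the model, and Section 3 collects the facts we use. Section 4 gives the algorithm, Section 5 the lower bound, and Section 6 the relation to earlier work.

## 2 Problem Description

There are $d\ge2$ items. The *histogram* $h\in\{0,\dots,n\}^d$ records their votes, and $h_{(1)}\ge\dots\ge h_{(d)}$ are its sorted entries. Let $\mathcal P$ be the set of sequences $s=(s_1,\dots,s_k)$ of distinct items. Two histograms are *neighbors* if they differ by one person's votes.

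**Definition 2.1.** An algorithm $\mathcal M$ is $\varepsilon$-DP if $\Pr[\mathcal M(h)=s]\le e^\varepsilon\Pr[\mathcal M(h')=s]$ for all neighbors $h,h'$ and all $s\in\mathcal P$.

*Model.* The parameters $d$, $k$, $\varepsilon$ and $\lceil2/\varepsilon\rceil$ are given. Each pair $(i,h[i])$ then arrives once, in an arbitrary fixed order, and the output is written at the end. Space is the peak number of words, where an integer word has $O(\ln(dn\lceil1/\varepsilon\rceil))$ bits.

As in the earlier samplers, a real number takes one word, and real arithmetic, comparisons, elementary functions and uniform random variables have unit cost. Our algorithm stores only integers during the pass.

## 3 Preliminaries

### 3.1 Joint Mechanism

Joint is the exponential mechanism that outputs $s$ with probability proportional to $\exp(-\varepsilon\,\mathcal E(h,s)/2)$, where
$$\mathcal E(h,s)=\max_{j\in[k]}\big(h_{(j)}-h[s_j]\big).$$
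This loss has sensitivity $1$ and minimum $0$. For $\beta\in(0,1)$, put $\tau=\lceil\frac2\varepsilon\ln\frac{|\mathcal P|}\beta\rceil$.

**Fact 3.1** (McSherry and Talwar, 2007; Gillenwater et al., 2022). Joint is $\varepsilon$-DP, and its loss is at least $\tau$ with probability at most $\beta$.

**Fact 3.2** (Wu and Zhang, 2024, Theorem 4.1). The exponential mechanism with loss $\min(\mathcal E,\tau)$ has the same two guarantees, and can be sampled in $O(d+k\tau)$ time and space.

### 3.2 Rectangular Matrix Multiplication

**Fact 3.3** (Lotti and Romani, 1983). For every $\eta>0$ there is an integer $c$ such that a matrix product with dimensions $x,x,x^c$, in any order, takes $O(x^{c+1+\eta})$ arithmetic operations.

By splitting the long dimension, a product with dimensions $x,x,y$, where $y\ge x^c$, takes $O(yx^{1+\eta})$ operations.

## 4 Algorithm

**Theorem 4.1.** There are an absolute constant $\gamma>0$ and a one-pass algorithm $\mathcal A$ such that, for all $1\le k\le d$, all $\varepsilon>0$ and all $h$,
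$$\Pr[\mathcal A(h)=s]\propto\exp(-\varepsilon\,\mathcal E(h,s)/2).$$
Its expected time is $O(d+k^{4/3-\gamma})$ and its expected space is $O(k\ln d)$. In particular, $\mathcal A$ is $\varepsilon$-DP, and $\Pr[\mathcal E(h,\mathcal A(h))\ge\tau]\le\beta$ for every $\beta\in(0,1)$.

*Simplification.* Replacing Section 4.3 by direct evaluation gives an elementary exact sampler with the same space and expected time $O(d+k^2\ln d)$.

*Road map.* Section 4.1 reduces the task to a few rounds, each of which draws a radius and then a sequence. Section 4.2 draws the sequence from a small sketch. Section 4.3 draws the radius and completes the proof.

### 4.1 Sampling Framework

**Rounding.** Set
$$\lambda=\varepsilon/2,\quad w=\lceil1/\lambda\rceil,\quad\mu=\lambda w\ge1,\quad\Lambda=(k+2)\ln d,\quad K=\lceil\Lambda/\mu\rceil,$$
and let $g[i]=\lfloor h[i]/w\rfloor$. Since $g_{(j)}=\lfloor h_{(j)}/w\rfloor$ and $\lambda(w-1)<1$,
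$$|\lambda\mathcal E(h,s)-\mu\mathcal E(g,s)|<1.\tag1$$
We run rejection sampling with proposal weight $\varphi$ and acceptance probability $\alpha$, where
$$\varphi(s)=e^{-\mu\min(\mathcal E(g,s),K)},\qquad\alpha(s)=e^{-\lambda\mathcal E(h,s)-1}/\varphi(s).$$
By (1), $\alpha(s)\le1$ always, and $\alpha(s)\ge e^{-2}>1/8$ when $\mathcal E(g,s)<K$.

**Balls.** Let $B_r=\{s:\mathcal E(g,s)\le r\}$ and $C(y)=|\{i:g[i]\ge y\}|$. Position $j$ of a sequence in $B_r$ takes an item with $g[i]\ge g_{(j)}-r$. These candidate sets grow with $j$, so
$$|B_r|=\prod_{j=1}^k\big(C(g_{(j)}-r)-j+1\big).\tag2$$
Put $v_r=|B_r|e^{-\mu r}$ for $0\le r<K$, and $Z=\sum_rv_r$. Summing a geometric series gives
$$\varphi(s)=e^{-\mu K}+(1-e^{-\mu})\sum_{r=0}^{K-1}e^{-\mu r}\,\mathbf 1[s\in B_r].\tag3$$
The first term accounts for a fraction
$$p=\frac{|\mathcal P|e^{-\mu K}}{|\mathcal P|e^{-\mu K}+(1-e^{-\mu})Z}$$
of the total weight. The denominator is $\sum_s\varphi(s)\ge1$, so $p\le d^ke^{-\Lambda}=d^{-2}$.

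Each round uses fresh uniform variables $U,V\in[0,1]$ and has three steps.

1. **Radius Sampling.** If $U>p$, draw $r$ with probability $v_r/Z$.
2. **Sequence Sampling.** Draw $s$ uniformly from $B_r$ if $U>p$, and uniformly from $\mathcal P$ otherwise.
3. **Acceptance.** If $V\le\alpha(s)$, return $s$.

**Lemma 4.2.** The returned sequence is distributed as Joint. The procedure stops by the first round $T$ in which $U>1/4$ and $V<1/8$, and $\mathbb E T=32/3$.

*Proof.* By (3), a round returns $s$ with probability proportional to $\varphi(s)\alpha(s)=e^{-\lambda\mathcal E(h,s)-1}$. In round $T$ we have $U>p$, hence $\mathcal E(g,s)<K$ and $\alpha(s)>V$. Finally, $T$ is geometric with parameter $3/32$. ∎

Since $T$ does not depend on $h$, it can be drawn before the pass. Only $T$ samples of the input will ever be needed.

### 4.2 Sequence Sampling

**Lemma 4.3.** One pass, with expected time $O(d+\Lambda)$ and expected space $O(\Lambda)$, produces:

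(a) the top $k$ scores, and the number of items with $g[i]=y$ for each $g_{(k)}-K<y\le g_{(k)}$;

(b) a sample that yields one uniform sequence, together with its scores, from $\mathcal P$ or from any one $B_r$ with $r<K$. The set must be chosen independently of the sample, and the draw takes expected time $O(\Lambda\ln d)$.

*Proof.* Give each item a uniform key $\xi_i\in(0,1)$. Its *level* is the number of leading zero bits of $\xi_i$, capped at $\lceil\log_2d\rceil$. Only levels are generated during the pass. The remaining bits are drawn afterwards.

Let $z$ be the $k$th largest value of $g$ seen so far. The *class* of $i$ is $g[i]$ clipped to $[z-K,z+1]$. Say that $i'$ *beats* $i$ if its class is at least that of $i$ and its level is strictly greater. We discard items that are beaten by $k$ others. Appendix B maintains the survivors and the data in (a) within the stated bounds.

Fewer than $k$ items have class $z+1$, so a discarded item $i$ has class at most $z$. Also $z\le g_{(k)}$. Hence each of the $k$ items $i'$ that beat it satisfies
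$$\xi_{i'}<\xi_i,\qquad\text{and}\qquad g[i']\ge g[i]\ \text{ or }\ g[i]\le g_{(k)}-K.\tag4$$

To sample from $B_r$, let $\mathcal D_j=\{i:g[i]\ge g_{(j)}-r\}$ for $j\in[k]$. To sample from $\mathcal P$, let $\mathcal D_j=[d]$. Put $\mathcal D_0=\emptyset$ and $t_0=0$. At step $j$, give each $i\in\mathcal D_j\setminus\mathcal D_{j-1}$ the alarm time $t_{j-1}-\ln(1-\xi_i)$. Let $s_j$ be the unselected item of $\mathcal D_j$ with the earliest alarm, and let $t_j$ be that alarm.

Given the history, the remaining waiting times are independent exponentials of rate one, by memorylessness. So $s_j$ is uniform among the $|\mathcal D_j|-j+1$ available items, and the whole sequence is uniform.

By (4), every $\mathcal D_j$ that contains a discarded item also contains the $k$ items that beat it, and their alarms are earlier. A discarded item is therefore never selected. Running the procedure on the survivors alone, with a heap, gives the same output. ∎

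After sorting the top $k$ scores and taking prefix sums of the counts, formula (2) gives any one $v_r$ in $O(k)$ time, using a moving pointer.

### 4.3 Radius Sampling

**Lemma 4.4.** Given the data in Lemma 4.3(a), a radius with law $P(r)=v_r/Z$ can be drawn in expected time $O(d+k^{4/3-\gamma})$ and space $O(\Lambda)$.

If $k\le d^{1/3}$, or if $k$ is below a fixed constant, we compute every $v_r$ in time $O(kK)=O(d)$. For the rest of this subsection, $k$ is large and $k>d^{1/3}$. The notation $\tilde O$ hides powers of $\ln k$.

We first compute the weights on a coarse grid. We then estimate the effect of the coarsening by sampling, and finally cancel the bias caused by inaccurate estimates.

**Coarsening.** Replace $g[i]$ by $\max(g[i],g_{(k)}-K)$. This leaves $B_r$ unchanged for $r<K$, and every $g_{(i)}$ can now be found by binary search in the stored data.

A *pair* $(j,i)$ has $j\le k$ and $j<i\le d$. Its weight is $c_{i-j}$, where $c_t=\ln(1+1/t)$. Telescoping the logarithm of each factor in (2) gives
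$$f(r):=\ln|B_r|=\sum_{(j,i)}c_{i-j}\,\mathbf 1[g_{(j)}-g_{(i)}\le r].$$
Let $\delta\in(0,1/2]$ be the constant of Lemma A.1. Set
$$M=\lceil k^{2/(3-\delta)}\rceil,\qquad W=\lceil K/M\rceil,\qquad G_i=\lfloor g_{(i)}/W\rfloor,$$
$$\bar f(r)=\sum_{(j,i)}c_{i-j}\,\mathbf 1\big[G_j-G_i\le\lceil r/W\rceil\big].$$

**Lemma 4.5.** Numbers $\hat f(r)$ with $|\hat f(r)-\bar f(r)|\le1$ for all $r<K$ can be computed deterministically in time $\tilde O(kM^{(1-\delta)/2})$ and space $O(\Lambda)$.

The proof is in Appendix A.

Put $\Delta_r=\bar f(r)-f(r)$, $\theta=M/\Lambda\le k^{-1/10}$ and $v_*=\max_rv_r$. We claim that
$$0\le\Delta_r\le2/\theta+\ln(v_*/v_r).\tag5$$
A pair counted by $f(r)$ is counted by $\bar f(r)$, and a pair counted by $\bar f(r)$ has gap at most $r+2(W-1)$. So $f(r)\le\bar f(r)\le f(r+2(W-1))$.

Moreover, $f(r')-\mu r'\le\ln v_*$ for every $r'\ge0$. For $r'\ge K$ this holds because $f(r')\le k\ln d\le\mu K$ and $v_0\ge1$. Since $\mu(W-1)\le\mu(K-1)/M\le1/\theta$, inequality (5) follows.

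**Estimation.** Say that a pair *covers* $r$ if it is counted by $\bar f(r)$ but not by $f(r)$. Set
$$R=\Big\lceil\frac{k\ln d\cdot\ln(2kK)}\theta\Big\rceil=\tilde O(k^2/M),\qquad\kappa=\frac R{k\ln d},\qquad a=\theta\kappa\ge\ln(2kK)\ge2.$$

Make $R$ independent draws. Each picks $j\in[k]$ uniformly and $t\in[d-1]$ with probability $c_t/\ln d$. It yields the pair $(j,j+t)$, or a blank if $j+t>d$. Let $X_r$ count the draws that cover $r$, so that $X_r$ is binomial with mean $\kappa\Delta_r$. The radii covered by one pair form an interval. A difference array therefore gives the whole vector $X$ in time $\tilde O(R+K)$ and space $O(K)$.

Define
$$u_r=\exp\big(\hat f(r)+2-(1-\theta)X_r/\kappa-\mu r\big),\qquad Y_r=(1-\theta)X_r/\kappa-\Delta_r.$$
By Lemma 4.5,
$$e^{1-Y_r}\le u_r/v_r\le e^{3-Y_r}.\tag6$$
The binomial bound $\mathbb E e^{xX_r}\le\exp(\kappa\Delta_r(e^x-1))$ gives
$$\mathbb E e^{aY_r}\le1,\qquad\mathbb E e^{-2Y_r}\le e^{4\theta\Delta_r}.\tag7$$
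For the first inequality, use $e^{\theta(1-\theta)}-1\le\theta$. For the second, $e^{-x}-1\le-x+x^2/2$ for $x\ge0$ bounds the exponent by $2\theta\Delta_r+2\Delta_r/\kappa$, and $1/\kappa\le\theta$.

The *fast branch* draws $X$ once. It then repeatedly proposes $r$ with probability proportional to $u_r$, computes $v_r$, and accepts with probability $\min(1,v_r/u_r)$. Given $X$, its output law is
$$Q_X(r)=\min(u_r,v_r)/\bar Z,\qquad\bar Z=\sum_r\min(u_r,v_r).$$

**Lemma 4.6.** The fast branch makes $O(1)$ proposals in expectation.

*Proof.* The expectation is $\mathbb E[\sum_ru_r/\bar Z]$. Let $Y=\max_rY_r$. By (6), $Z/\bar Z\le\max(1,e^{Y-1})$. By (7) and $a\ge2$, it follows that $\mathbb E(Z/\bar Z)^2\le1+Ke^{-a}\le2$.

Next, Minkowski's inequality and (5)–(7) give
$$\Big(\mathbb E\big(\textstyle\sum_ru_r\big)^2\Big)^{1/2}\le e^3\sum_rv_re^{2\theta\Delta_r}\le e^7\sum_rv_r(v_*/v_r)^{2\theta}.$$
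In the last sum, the radii with $\ln(v_*/v_r)\le1/(2\theta)$ contribute at most $eZ$. The others contribute at most $Kv_*e^{1-1/(2\theta)}\le eZ$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Correction.** The law $Q=\mathbb E Q_X$ may differ from $P$, because some $u_r$ may fall below $v_r$. With probability $\eta=1/k$ we run a *slow branch* in place of the fast one.

**Lemma 4.7.** The function $(P-(1-\eta)Q)/\eta$ is a probability distribution. It can be sampled in expected time $\tilde O(k^2)$ and space $O(\Lambda)$.

*Proof.* Let
$$\psi_r(X)=Q_X(r)/P(r)-1,\qquad\Phi(X)=\sum_{r'}e^{aY_{r'}},\qquad\Gamma=\mathbb E\Phi\le K.$$
If $Y\le1$, then $u\ge v$ by (6), so $\psi_r=0$. If $Y>1$, then $|\psi_r|\le e^{Y-1}\le e^{a(Y-1)}$. In both cases $|\psi_r|\le e^{-a}\Phi$, and so
$$|\psi_r\Gamma/\Phi|\le Ke^{-a}\le\eta/2.\tag8$$

Compute all $v_r$ and $\Delta_r$ exactly, by applying (2) to $g$ and to $G$. This takes time $\tilde O(k^2)$. It also determines the binomial moments $\mathbb E e^{aY_r}$, and hence $\Gamma$.

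Let $\nu$ be the law of $X$ reweighted by $\Phi/\Gamma$. To sample $\nu$, choose $r'$ with probability $\mathbb E e^{aY_{r'}}/\Gamma$. Then make $R$ independent draws in which pairs covering $r'$ have their relative probability multiplied by $e^{\theta(1-\theta)}$. By rejection, each such draw costs $O(1)$ ordinary draws in expectation.

Now repeat the following trial. Draw $r\sim P$ and $X\sim\nu$ independently, and accept $r$ with probability
$$\frac12\left(1-\frac{1-\eta}\eta\cdot\frac{\psi_r(X)\,\Gamma}{\Phi(X)}\right).$$
By (8), this lies in $[1/4,3/4]$. We have $\mathbb E_\nu[\psi_r\Gamma/\Phi]=\mathbb E\psi_r=Q(r)/P(r)-1$. So one trial returns $r$ with probability
$$\frac{P(r)-(1-\eta)Q(r)}{2\eta}.$$
These probabilities sum to $1/2$. The output therefore has the required law, and the expected number of trials is two. ∎

*Proof of Lemma 4.4.* The mixture of the two branches has law exactly $P$. By Lemmas 4.5–4.7, its expected time is
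$$\tilde O\big(kM^{(1-\delta)/2}+k^2/M+k\big)=\tilde O\big(k^{2-2/(3-\delta)}\big).$$
The exponent is at most $4/3-2\delta/9$, so $\gamma=\delta/5$ absorbs the logarithms. ∎

*Proof of Theorem 4.1.* Before the pass, draw the three leading bits of $U$ and $V$ for successive rounds until $T$ is determined. During the pass, keep $T$ independent samples from Lemma 4.3. Afterwards, run the rounds of Section 4.1 with one sample each. The stored scores determine $\alpha(s)$, and Lemma 4.2 shows that the output is exact.

The value of $p$ is needed only when $U\le d^{-2}$, so its expected cost per round is $O(d^{-2}kK)=O(\ln d)$. Also $\Lambda\ln d=O(d+k^{4/3-\gamma})$. The rounds are i.i.d., $\mathbb ET=O(1)$, and $T$ is independent of the keys. Lemmas 4.3 and 4.4 and Wald's identity give the resource bounds. Fact 3.1 gives privacy and utility. ∎

## 5 Lower Bound

**Theorem 5.1.** There is a constant $c_0>0$ such that the following holds for $0<\varepsilon\le1$ and $4\le k\le c_0d$. Suppose a one-pass algorithm is within total variation distance $1/5$ of Joint on every histogram with scores at most $k\ln d/(c_0\varepsilon)$. Then on some such histogram it holds $\Omega(k\ln^2(d/k))$ bits in expectation during the pass.

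When $n$ and $1/\varepsilon$ are polynomial in $d$, our algorithm holds $O(k\ln^2d)$ bits in expectation during the pass. The two bounds match for $4\le k\le d^{1-\Omega(1)}$.

*Proof.* We plant $\Theta(\ln(d/k))$ random sets in the input. The last $k$ items then decide which set the output must reveal.

*The instance.* Let
$$b=100,\quad a=\lfloor k/4\rfloor,\quad L=\big\lfloor\tfrac1{10}\log_b(d/k)\big\rfloor,\quad L'=\lfloor L/4\rfloor,\quad y=\lceil20a\ln b/\lambda\rceil.$$
Then $b^{20a}\le e^{\lambda y}\le b^{21a}$, and $L$ is large when $c_0$ is small.

Choose disjoint sets $A_1,\dots,A_L\subseteq[d-k]$ uniformly at random, with $|A_i|=k(b^i-b^{i-1})$. Items of $A_i$ get score $(L+1-i)y$, and the other items of $[d-k]$ get score $0$. These items arrive first.

The last $k$ items depend on an index $\ell\in[L']$. Of these, $a$ get score $(2L+2-\ell)y$ and the rest get $(L+1)y$. Call the first $a$ output positions *high* and the others *low*.

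*The output of Joint.* All losses are multiples of $y$. As in (3), Joint can be sampled by picking $j\ge0$ with weight $\omega_j=|\{s:\mathcal E(h,s)\le jy\}|\,e^{-\lambda jy}$, and then a uniform sequence from that ball. At $j_*=L+1$, low positions may use every item, while high positions may use the $kb^\ell$ best items. We compare the other weights with $\omega_{j_*}$ by the product formula (2).

- If $j\le L$, each of the at least $3a$ low positions has at most $kb^L$ choices, compared with at least $d/2$ at $j_*$. Hence
$$\omega_j/\omega_{j_*}\le(2b^{-9L})^{3a}\,b^{21a(L+1)}=(8b^{21-6L})^a.$$
- If $j=j_*+u$ with $1\le u\le L-\ell$, the number of choices for each high position grows by a factor of at most $2b^u$.
- If $j=j_*+u$ with $u>L-\ell\ge3L/4$, that factor is at most $2d/k\le2b^{10L+10}\le2b^{15u}$.

In the last two cases, $\omega_j/\omega_{j_*}\le2b^{-5u}$. Thus $j=j_*$ with probability at least $0.99$. Given this event, each high position lies outside $A_\ell$ with probability $1/b$. By Markov's inequality, Joint fills at least $a/2$ high positions from $A_\ell$ with probability at least $0.97$. The algorithm does so with probability at least $3/4$.

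*Counting states.* Suppose the expected memory is at most $S$ bits on every such input. Take the state after $d-k$ items, and continue from it once for each $\ell\in[L']$. Read each high position of run $\ell$ as a guess that its item belongs to $A_\ell$.

With probability at least $1/2$, at least half of the runs make $a/2$ correct guesses. With probability at least $3/4$, the state has at most $4S$ bits. Fix the randomness of the continuations so that both events hold together with probability at least $1/4$. Each state now determines a list of $aL'$ guesses.

Correct guesses name distinct items. Any fixed $z$ guesses are therefore all correct with probability at most $(2kb^L/d)^z\le(2b^{-9L})^z$. A union bound over states and over subsets of guesses gives
$$\tfrac14\le2^{4S+1}\cdot2^{aL'}\cdot(2b^{-9L})^{aL'/4}.$$
Hence $S=\Omega(aL'L)=\Omega(k\ln^2(d/k))$. ∎

## 6 Related Work

**Comparison with Joint and FastJoint.** The counting argument behind (2), and the plan of sampling a loss before a sequence, are due to Gillenwater et al. (2022). Our proposal $\varphi$ is the truncated mechanism of Wu and Zhang (2024), applied to rounded scores. Both papers compute the weight of every group of sequences. For large $k$, we compute only $O(1)$ weights exactly, outside rarely taken branches.

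**Other Mechanisms.** One-shot Gumbel selection (Durfee and Rogers, 2019) needs only $O(k)$ words, but it samples the peeling distribution. Shekelyan and Loukides (2022) give joint mechanisms for unordered sets. Theorem 5.1 concerns the distribution of Joint and does not apply to these.

**Sampling Tools.** Awan and Rao (2023) use squeeze functions to make the length of a rejection sampler independent of the data. Lemma 4.2 uses that idea to bound memory. The sample in Section 4.2 adapts priority sampling for sliding windows (Babcock et al., 2002) and all-distances sketches (see Cohen, 2013). Gemulla and Lehner (2008) show that a logarithmic space overhead is also necessary for sliding windows. The reweighting in Lemma 4.7 follows the importance sampling idea of Karp and Luby (1983).

**Sums of Sparse Convolutions.** The dyadic expansion in Appendix A is that of the fast multipole method (Greengard and Rokhlin, 1987). The split into light and heavy convolutions is due to Abrahamson (1987).

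The recent paper *Text-to-Pattern Hamming Distances in Time $O(n^{3/2-\epsilon})$* (2026) computes a sum of many sparse convolutions polynomially faster than separate FFTs. Lemma A.1 is a numerical statement of this kind, and we claim no priority for that speedup. We include a proof because we need a deterministic version with a space bound. The proof combines the windowing used in nonuniform FFTs (Dutt and Rokhlin, 1993) with the non-rigidity of Kronecker powers (Alman and Williams, 2017; Dvir and Liu, 2019; Alman, 2021; Kivva, 2021).

## Appendix A: Missing Proofs

**Lemma A.1.** There is a constant $\delta\in(0,1/2]$ with the following property. Let $a_1,b_1,\dots,a_m,b_m$ be vectors of length $N$, given as lists with $s$ nonzero entries in total. Then $\sum_ia_i*b_i$ can be computed deterministically, with entrywise error $O(N^{-20})\sum_i\|a_i\|_1\|b_i\|_1$, in time
$$O(mN^{1-\delta}+sN^{1/10}+N^{11/10})$$
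and additional space $O(N^{11/10})$.

*Proof of Lemma 4.5.* For each $\rho\in\{0,\dots,M\}$ we approximate the total weight of the pairs with $G_j-G_i=\rho$. Prefix sums then give $\hat f$, since $\lceil r/W\rceil\le M$. Pairs with $i=j+1$ are added directly.

*Separating the weights.* Assign every other pair to the largest scale $2^e$ for which $\lfloor i/2^e\rfloor-\lfloor j/2^e\rfloor\ge2$. At that scale the difference is $2$ or $3$. This partitions the pairs into squares $I\times J$ of dyadic intervals, restricted to $1\le j\le k$ and $i\le d$. There are $O(\ln d)$ scales. Each interval occurs at most twice as $I$ and at most twice as $J$.

On a square we have $i-j=t+x-y$, where $t\ge2^{e+1}$ is fixed and $x,y\in[0,2^e)$ are the offsets of $i$ and $j$. For $t'\in\{t,t+1\}$,
$$\ln(t'+x-y)=\ln t'-\sum_{l\ge1}\frac1l\Big(\frac{y-x}{t'}\Big)^l.$$
Truncate after $O(\ln d)$ terms, and expand in powers of $2x/t'$ and $2y/t'$. Up to error $d^{-4}$, this writes $c_{i-j}$ as a sum of $O(\ln^2d)$ products. Each is a monomial in $y$ times a monomial in $x$, and both factors have absolute value at most $1$.

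*Reducing to convolutions.* Process one scale and one term of the expansion at a time. The sequence $(G_i)$ has at most $k+M+2=O(k)$ runs of equal values. On each side of each square, sum the monomial over every run. Faulhaber's formula does this in polylogarithmic time per run. We obtain $O(k)$ weighted points in total, each located at a value of $G$.

Cut the axis of values into windows of length $M$. Points at distance at most $M$ lie in equal or adjacent windows. After reversing the window on the $J$ side, the contribution of one square and one pair of windows is a convolution of two vectors of length $M$. We thus need two sums of convolutions, one for each window offset, with $O(k)$ nonzero input entries in total.

Call a convolution *light* if its inputs have at most $M^{(1-\delta)/2}$ nonzeros. Enumerating pairs of nonzeros handles all light convolutions in time $O(kM^{(1-\delta)/2})$. There are $O(k/M^{(1-\delta)/2})$ other convolutions, and Lemma A.1 handles them within the same bound. The space is $O(\Lambda+M^{11/10})=O(\Lambda)$, since $M=O(k^{4/5})$.

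Finally, $M\ge d^{2/9}$ and there are at most $d^2$ pairs. The error in a prefix sum is at most $d^{-2}+\tilde O(M^{-19}d^2)$, which is below $1$ for large $k$. ∎

Lemma A.1 rests on the following decomposition. Notation in the next two proofs is local to them.

**Lemma A.2.** There are constants $b\in\mathbb N$ and $\delta_0\in(0,1)$ such that the following holds for all large powers $q=b^\ell$. The $2q\times q$ matrix $F=(e^{\pi\mathrm i\xi x/q})_{\xi,x}$ can be written as $F=S+L+E$, where

- every column of $S$ has at most $q^{1/40}$ nonzeros;
- $\operatorname{rank}L\le q^{1-\delta_0}$;
- every entry of $E$ has absolute value at most $q^{-800}$.

The decomposition can be computed in time $O(q^4)$.

*Proof.* Let $\sigma=1/400$. Fix a power of two $\epsilon_0\le1/8$ with $(2\epsilon_0)^\sigma\le1/4$, and then a sufficiently large power of two $b$. The first and last $\epsilon_0b$ elements of $\{0,\dots,b-1\}$ are the *boundary digits*.

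*Step 1: one digit.* Consider a function $y(x)=e^{\mathrm i\alpha x}$ on $\{0,\dots,b-1\}$, with $\alpha$ real. Write $y(x)=\chi(x)e^{\mathrm i\phi x/b}$, where $\chi$ is a character of $\mathbb Z_b$ and $|\phi|\le\pi$.

Let $\rho=\lceil b^\sigma\rceil$, and let $\kappa$ be the probability distribution on the integers of $(-b/2,b/2]$ proportional to $\cos^{2\rho}(\pi u/b)$. It is a combination of at most $2\rho+1$ characters. Its mass on $|u|>\epsilon_0b$ is at most $\zeta=b\cos^{2\rho}(\pi\epsilon_0)$, which decays faster than every power of $b$.

Put $c=\sum_u\kappa(u)e^{-\mathrm i\phi u/b}$. Then $\operatorname{Re}c\ge(1-\zeta)\cos(\pi/8)\ge1/2$. Define
$$y_1(x)=\frac{\chi(x)}c\sum_u\kappa(u)\,e^{\mathrm i\phi((x-u)\bmod b)/b}.$$
This is $\chi$ times a cyclic convolution with $\kappa$, so it is a combination of at most $2\rho+1$ characters. Also $|y_1|\le2$.

If $x$ is not a boundary digit, no term with $|u|\le\epsilon_0b$ wraps around, and so $|y_1(x)-y(x)|\le4\zeta$. Hence $y=y_1+y_2+y_3$, where $y_2$ is supported on boundary digits, $|y_2|\le3$ and $|y_3|\le4\zeta$.

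*Step 2: all digits.* With $x$ written in base $b$, every row of $F$ is a tensor product of $\ell$ such functions. Expand it into $3^\ell$ terms and divide them into three groups.

- Terms with more than $\sigma\ell$ factors $y_3$ sum to at most $9^\ell(4\zeta)^{\sigma\ell}\le q^{-800}$ in each entry. They form $E$.
- Of the rest, terms with more than $\sigma\ell$ factors $y_2$ are supported on columns with more than $\sigma\ell$ boundary digits. There are at most $2^\ell(2\epsilon_0)^{\sigma\ell}q\le2^{-\ell}q$ such columns.
- The remaining terms together involve at most $3^\ell(2\rho+1)^\ell b^{2\sigma\ell}\le q^{4\sigma}$ characters of $\mathbb Z_b^\ell$.

Therefore $F=AH^{\otimes\ell}+L_1+E$. Here $H$ is the Fourier matrix of $\mathbb Z_b$, each row of $A$ has at most $q^{4\sigma}$ nonzeros, and $\operatorname{rank}L_1\le2^{-\ell}q$.

*Step 3: the Kronecker power.* The leading principal minors of $H$ are nonzero Vandermonde determinants. So $H$ is a product of two triangular matrices. In the $\ell$th Kronecker power of either factor, a nonzero entry has row and column indices that are ordered digit by digit, always in the same direction.

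Call an index *balanced* if its digit sum is within $\ell/2$ of $\ell(b-1)/2$. By Hoeffding's inequality, at most $2qe^{-\ell/(2b^2)}$ indices are unbalanced. Two ordered balanced indices differ by a nonnegative vector of sum at most $\ell$, and there are at most $\binom{2\ell}\ell\le4^\ell$ such vectors.

Each of the two Kronecker powers is thus a matrix with at most $4^\ell$ nonzeros per row, plus a matrix of rank at most $4qe^{-\ell/(2b^2)}$. Multiplying them gives $H^{\otimes\ell}=S_1+L_2$, where $S_1$ has at most $16^\ell\le q^\sigma$ nonzeros per row and $\operatorname{rank}L_2\le8qe^{-\ell/(2b^2)}$.

The matrix $AS_1$ has at most $q^{1/80}$ nonzeros per row. So at most $2q^{1-1/80}$ of its columns have more than $q^{1/40}$ nonzeros. Let $S$ be $AS_1$ with those columns zeroed, and let $L=F-S-E$. Then
$$\operatorname{rank}L\le2^{-\ell}q+8qe^{-\ell/(2b^2)}+2q^{1-1/80}\le q^{1-\delta_0}$$
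for a suitable $\delta_0>0$ and all large $\ell$. Carrying out the steps directly takes time $O(q^4)$. ∎

*Proof of Lemma A.1.* We may assume that $N$ is large. Take $c$ from Fact 3.3 with $\eta=\delta_0/4$, and put $t=20c+40$. Let $q$ be the least power of $b$ with $q^t\ge N$, so that $q^t=\Theta(N)$.

Write indices with $t$ digits in base $q$, and regard each vector as a function on $\mathbb Z_{2q}^t$. Digitwise sums do not wrap around. The required convolution is obtained from the cyclic one by merging at most $2^t$ entries per output. It therefore suffices to compute the sum of entrywise products
$$\sum_i(F^{\otimes t}a_i)\circ(F^{\otimes t}b_i)$$
and apply one inverse transform. The inverse transform costs $O(Nq)$ and does not increase the maximum error.

Expand $(S+L+E)^{\otimes t}$, and drop the terms with more than $t/40$ factors $E$. The entries of $S+L=F-E$ are bounded by $2$. Grouping the dropped terms by the positions of $E$ shows that their sum has entries at most $4^tq^{-20t}=O(N^{-20})$. This gives the claimed error. The $O(1)$ remaining terms are of two kinds.

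- A *sparse* term has no factor $L$. Each of its columns has at most $q^{t/40}(2q)^{t/40}=O(N^{1/20})$ nonzeros.
- A *thin* term has a factor $L$, and we designate one digit where this occurs. Factor $L=L'L''$ with inner dimension $\rho=\lfloor q^{1-\delta_0}\rfloor$. The *compressed image* of a vector is obtained by using $L''$ in place of $L$ at that digit.

A compressed image has $O(Nq^{-\delta_0})$ entries, and it yields any entry of the full image in time $O(q)$. To compute it, first apply $L''$, at cost $O(q)$ per input nonzero. Then transform the other digits one at a time. Each is a matrix product whose long dimension is at least $q^{t-2}\ge(2q)^c$. By Fact 3.3, these products cost $O(Nq^{-\delta_0+\eta})$.

Process the indices $i$ in batches of size $m_0=\lceil N^{1/10}\rceil$, padding the last batch with zeros. The choice of $t$ gives $m_0\ge(2q^2)^c$ and $m_0\ge q^3$. Consider one term applied to the $a_i$ and one applied to the $b_i$.

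*Case I: one term is sparse.* List the nonzeros of its image, and look up the other image at those positions. If the other term is also sparse, its image is held in a reusable array of size $O(N)$. Over all batches this costs $O(sN^{1/20}q)=O(sN^{1/10})$.

*Case II: both terms are thin.* Choose two digits that include both designated digits, and fix the other $t-2$. Each compressed image restricts to a vector of length $x=2q\rho$. The sum of the outer products of these vectors over the batch is an $x\times m_0\times x$ matrix product. By Fact 3.3 it costs $O(m_0q^{2-\delta_0+2\eta})$.

Each of the $4q^2$ required outputs is a known linear combination of $\rho^2$ entries of this product. Summing over the $(2q)^{t-2}$ settings of the fixed digits, the batch costs
$$O(m_0Nq^{-\delta_0/2}+Nq^2)=O(m_0Nq^{-\delta_0/2}).$$

Since $q\ge N^{1/t}$, the time bound holds with $\delta=\delta_0/(2t)$. One batch needs $O(m_0N)$ space. ∎

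## Appendix B: Implementation Details

We prove the bounds on the pass in Lemma 4.3. Items are read in batches of size $\lceil\Lambda\rceil\ge k$.

**Counts.** After each batch, linear-time selection updates the top $k$ items and the value $z$, which never decreases. An old item above the previous $z$ belongs to the old top $k$. Every other old item in the new window $(z-K,z]$ is recorded in the old counters. So the counters can be rebuilt in time $O(\Lambda)$.

**Survivors.** We claim that after each batch the stored items are exactly those beaten by fewer than $k$ of all the items read. Two observations give this by induction.

First, if an item has class at most $z$, then whatever beats it continues to do so when $z$ increases. A discarded item therefore never has to return.

Second, beating is transitive. Suppose an item is beaten by at least $k$ others, and list those by decreasing level. Each of the first $k$ is beaten only by earlier members of the list, so it survives. It is therefore enough to compare the old survivors and the new batch among themselves.

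To do so, bucket them by class and visit the classes in decreasing order. Add each class to a table of counts by level. Then discard its items whose level is below the $k$th largest level in the table, if the table has $k$ items. That level only increases, so the time is linear in the number of items plus $K+\ln d$.

**Number of survivors.** Fix a batch boundary. Order the items read by decreasing class, breaking ties by arrival. This order does not depend on the keys. Let $\ell_*=\lceil\log_2d\rceil$.

For $\ell=0,\dots,\ell_*-1$, expose the next key bit of the items of level at least $\ell$, in this order. A survivor of level exactly $\ell$ shows a one before the $k$th zero has appeared. The number $N$ of ones before the $k$th zero in a sequence of fair bits satisfies $\mathbb E(3/2)^N=2^k$. Conditioning level by level, the number $N_1$ of survivors below level $\ell_*$ satisfies $\mathbb E(3/2)^{N_1}\le2^{k\ell_*}$.

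The number $N_2$ of items at level $\ell_*$ is binomial with mean at most $1$, so $\mathbb E(3/2)^{N_2}\le e^{1/2}$. There are at most $d$ batches. By Jensen's inequality, the expected maximum of $N_1+N_2$ over all of them is $O(k\ell_*+\ln d)=O(\Lambda)$.

This is the space bound. Each batch takes expected time $O(\Lambda)$, so the pass takes expected time $O(d+\Lambda)$. ∎
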